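# Averaged robust solutions are stable, and nearly optimally so

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust counterpart protects feasibility, but its optimal solution may still jump when the data move, and Werner has argued that no general gain in stability should be expected. We show that a general gain appears once robust solutions are averaged. Consider any family of convex programs over a compact convex set $X\subset\mathbb R^n$, with arbitrary dependence on the data, whose robust counterparts of radius $\delta$ are feasible. A suitable average of robustly feasible points costs no more than these robust counterparts and is Lipschitz continuous in the data. Its Lipschitz constant is $1/\delta$ times a number depending only on $X$ and on the norm in which decisions are compared.

We then estimate the smallest such number that any decision rule can guarantee for all families and all metrics on the data. For every $X$ and every norm it agrees with a volume invariant up to a factor $O(\log^{3/2}n)$, and the exponent in this comparison is sharp. Averaging is optimal up to the same factor. If $X$ and the norm share an irreducible symmetry group, averaging is optimal up to an absolute constant, and the order of the optimum is given by a closed formula. For long-only portfolios the Euclidean Lipschitz constant is at most $4\pi/\delta$, whatever the number of assets.

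## 1 Introduction

The robust counterpart of Ben-Tal and Nemirovski [3] and El Ghaoui et al. [9, 10] replaces an uncertain optimization problem by its worst case over an uncertainty set. Werner [23] asked what this replacement costs and what it delivers besides robust feasibility. His answer on costs is general: under a Slater condition and Lipschitz dependence on the data, they are at most linear in the size of the uncertainty set.

His answer on benefits is mostly negative. One hopes that robust solutions react less violently to the data, as El Ghaoui and Lebret [9] had shown for least squares. However, by Example 4.1 of [23], robustification may merely shift the parameter, so that every instability survives. The positive results of [23] concern uniqueness and continuity for linear objectives under ellipsoidal uncertainty. Those of [10] concern Hölder continuity for certain semidefinite programs.

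Two questions therefore remain. Can the costs of robustification always be converted into stability? If so, how much stability can be obtained for them, by any method? This exposition makes the following contributions.

- Theorem 2.1 shows that the conversion is always possible for convex problems over a compact convex set $X$, provided the robust counterparts are feasible. At the cost of a robust counterpart of radius $\delta$, an *averaged robust solution* has Lipschitz constant $O(1/\delta)$. The constant does not depend on the objective, the constraints or the number of uncertain parameters. Neither a constraint qualification nor continuity in the data is needed.
- Let $\Lambda(X)/\delta$ be the best Lipschitz constant that arbitrary decision rules can guarantee at this cost, in the worst case over all problem families and data metrics. Theorems 3.1 and 4.1 show that for every convex body $X$ and every norm
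$$c\,\max_{k\le n}k\,v_k\ \le\ \Lambda(X)\ \le\ C\Big(\sum_{1\le 2^j\le n}(2^jv_{2^j})^{2/3}\Big)^{3/2}.$$
Here $v_k^k$ is the largest volume of an image of $X$ under $k$ linear functionals of norm at most one. The upper bound is achieved by averaging. By Example 4.2, each of the two bounds is attained by a set with $v_k\asymp1/k$.
- If $X-X$ and the norm are invariant under an irreducible group of orthogonal matrices, Theorem 4.2 gives
$$\Lambda(X)\ \asymp\ n\,\operatorname{vol}(X)^{1/n}\max_{|y|=1}\|y\|$$
with absolute constants. In this case no rule has an essentially better guarantee than averaging.

The averaging formula is a variant of the Steiner point, whose Euclidean Lipschitz constant for the Hausdorff distance is of order $\sqrt n$, see Vitale [22]. Its use for nested sets is due to Bubeck et al. [6], and its version for convex functions to Sellke [20]. In our situation the feasible sets need not be continuous in the Hausdorff distance. What replaces continuity is that robust counterparts with nearby centers are nested after a small change of radius. Averaging over the data space instead, as in Lee and Naor [14], gives constants that grow with the dimension of that space. For linear objectives over the full simplex, trade-offs between accuracy and stability were studied by Epasto et al. [11].

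The main work lies in the choice of the averaging density. The customary Gaussian choice already loses a factor $\sqrt{\log n}$ on the simplex. The invariant $\max_k kv_k$ is a polar form of the volume lower bound in vector balancing, which Dadush et al. [8] compared with the best Gaussian up to a factor $O(\log^{5/2}n)$. We reduce the choice of the density to a Dirichlet eigenvalue, a quantity that Naor [16] related to random partitions of normed spaces. We estimate this eigenvalue by combining the small ball method of Kuelbs and Li [13] and Li and Linde [15] with entropy bounds of Rudelson and Vershynin [19] and Pisier [17].

Section 2 introduces the averaged robust solution. Section 3 contains lower bounds that hold for all decision rules. The densities are constructed in Section 4, where the main theorems are completed and their sharpness is discussed.

## 2 The averaged robust solution

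We write $|\cdot|$ for the Euclidean norm, $D$ for its unit ball and $\gamma$ for the standard Gaussian measure. A convex body is a compact convex set with non-empty interior, symmetric means symmetric about the origin, and $Q^\circ$ is the polar of $Q$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

### 2.1 Setup and general assumptions

We consider the family of problems

$$\min_{x\in\Phi(u)}\ f(x,u),\qquad u\in\bar U, \tag{$P_u$}$$

under the following assumptions.

- The data space $(\bar U,d)$ is a metric space, with closed balls $B_r(u)$.
- The set $X\subset\mathbb R^n$ is non-empty, compact and convex. Decisions are compared in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$.
- For every $u$, the set $\Phi(u)\subset X$ is closed and convex, and $f(\cdot,u):X\to\mathbb R$ is convex and lower semicontinuous.

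Nothing is assumed about the dependence on $u$. The conic problems of [23] are covered by $\Phi(u)=\{x\in X\mid g(x,u)\in-K\}$.

The *local robust counterpart* for a non-empty set $U\subset\bar U$ has the feasible set, objective and optimal value

$$\Phi(U):=\bigcap_{u\in U}\Phi(u),\qquad F(x,U):=\sup_{u\in U}f(x,u),\qquad F^*(U):=\inf_{x\in\Phi(U)}F(x,U).$$

The value $+\infty$ is allowed. The infimum is attained whenever $\Phi(U)\ne\emptyset$, and $F^*$ is monotone in $U$. We put $f^*(u):=F^*(\{u\})$.

### 2.2 Construction and Lipschitz continuity

Fix a level $r\ge0$ of robustness that has to be retained, and an additional radius $\delta>0$ that may be spent on stability. For $0\le t\le1$ let

$$A_t(u):=\big\{x\in\Phi(B_{r+t\delta/2}(u))\ \big|\ F(x,B_{r+t\delta/2}(u))\le F^*(B_{r+\delta-t\delta/2}(u))\big\}.$$

These sets are compact, convex and decreasing in $t$. The smallest one, $A_1(u)$, is the solution set of the robust counterpart of radius $r+\delta/2$. We trade robustness against a linear reward $\xi\in\mathbb R^n$ by setting

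$$H_u(\xi):=\sup\{t+\xi^\top x\mid 0\le t\le1,\ x\in A_t(u)\}.$$

The rewards are drawn from

$$W:=(X-X)^\circ=\{\xi\mid \xi^\top(x-y)\le1\ \text{ for all }x,y\in X\}.$$

Let $\mathcal T$ be the set of Lipschitz functions $\psi:\mathbb R^n\to\mathbb R$ with compact support in $W$ and $\int\psi^2=1$. For $\psi\in\mathcal T$ put $J(\psi):=\int\nabla\psi\,\nabla\psi^\top$ and define the *averaged robust solution*

$$\bar x(u):=\int\nabla H_u(\xi)\,\psi(\xi)^2\,d\xi. \tag{2.1}$$

If $H_u$ is differentiable at $\xi$ and the supremum is attained at $(t,x)$, then $\nabla H_u(\xi)=x$. Thus (2.1) averages robustly feasible points whose level of robustness is selected by a random reward.

**Theorem 2.1.** *Let the assumptions of Section 2.1 hold, let $\psi\in\mathcal T$, and let $\Phi(B_{r+\delta}(u))\neq\emptyset$ for all $u$. Then for all $u,u'\in\bar U$:*

*(i) $\bar x(u)\in\Phi(B_r(u))$ and $F(\bar x(u),B_r(u))\le F^*(B_{r+\delta}(u))$,*

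*(ii) $\displaystyle\|\bar x(u)-\bar x(u')\|\le\frac4\delta\,\max_{\|b\|_*\le1}\big(b^\top J(\psi)b\big)^{1/2}\,d(u,u')$.*

*Proof.* The sets $A_t(u)$ are non-empty, and $H_u$ is a supremum of affine functions with slopes in $A_0(u)$. Hence $H_u$ is convex and Lipschitz, and

$$H_u(\xi+\zeta)-H_u(\xi)\le\max_{x\in A_0(u)}\zeta^\top x\qquad\text{for all }\xi,\zeta.$$

It follows that $\nabla H_u(\xi)\in A_0(u)$ wherever the gradient exists. By convexity $\bar x(u)\in A_0(u)$, which is (i).

For (ii), let $\eta:=2d(u,u')/\delta$. If $\eta\le t\le1$, the triangle inequality gives

$$B_{r+(t-\eta)\delta/2}(u')\subset B_{r+t\delta/2}(u),\qquad B_{r+\delta-t\delta/2}(u)\subset B_{r+\delta-(t-\eta)\delta/2}(u'),$$

and therefore $A_t(u)\subset A_{t-\eta}(u')$.

Now let $\xi\in W$ and $x\in A_t(u)$. If $t\ge\eta$, this inclusion yields $t+\xi^\top x\le\eta+H_{u'}(\xi)$. If $t<\eta$, choose $y\in A_1(u')$. By the definition of $W$,

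$$t+\xi^\top x\le\eta+1+\xi^\top y\le\eta+H_{u'}(\xi).$$

Exchanging $u$ and $u'$, we obtain $|H_u-H_{u'}|\le\eta$ on $W$. Integration by parts and the Cauchy–Schwarz inequality give, for every $b$,

$$b^\top(\bar x(u)-\bar x(u'))=-2\int(H_u-H_{u'})\,\psi\ b^\top\nabla\psi\ \le\ 2\eta\,\big(b^\top J(\psi)b\big)^{1/2}.$$

Maximizing over $\|b\|_*\le1$ proves (ii). □

For $r=0$, statement (i) bounds $f(\bar x(u),u)-f^*(u)$ by $F^*(B_\delta(u))-f^*(u)$. This is precisely the cost of robustification in [23]. Under the regularity assumptions made there it is $O(\delta)$.

**Corollary 2.1.** *In the situation of Theorem 2.1, let $\sum_i|x_i|\le1$ for all $x\in X$, as is the case for long-only portfolios. Then $\psi$ can be chosen such that*

$$|\bar x(u)-\bar x(u')|\le\frac{4\pi}{\delta}\,d(u,u').$$

*Proof.* The set $W$ contains $[-\frac12,\frac12]^n$. Let $\psi(\xi)=\prod_i\sqrt2\cos(\pi\xi_i)$ on this cube and $\psi=0$ elsewhere. Then $J(\psi)=\pi^2I$. □

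The squared cosine is the classical density of least Fisher information on an interval, cf. Huber [12]. Densities on the cube with small directional variation also occur in recent work on vector balancing.

### 2.3 The stability constant

From now on $X$ is a convex body, which can be arranged by passing to its affine hull unless $X$ is a single point.

The *stability constant* $\Lambda(X)$ is the infimum of all $L$ with the following property. For every family as in Section 2.1, and every $\delta>0$ such that all sets $\Phi(B_\delta(u))$ are non-empty, there is a map $s:\bar U\to X$ with

$$s(u)\in\Phi(u),\qquad f(s(u),u)\le F^*(B_\delta(u)),\qquad \|s(u)-s(u')\|\le\frac L\delta\,d(u,u') \tag{2.2}$$

for all $u,u'$. The rule $s$ may be tailored to the family and need not arise from any optimization problem.

The best guarantee provided by Theorem 2.1 is described by

$$\kappa(X)^2:=\inf_{\psi\in\mathcal T}\ \max_{\|b\|_*\le1}b^\top J(\psi)b.$$

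Taking $r=0$ in that theorem gives

$$\Lambda(X)\le4\kappa(X). \tag{2.3}$$

Both quantities will be compared with the *volume numbers*

$$v_k:=\max\big\{\operatorname{vol}_k(MX)^{1/k}\ \big|\ M\in\mathbb R^{k\times n}\text{ has rows of dual norm at most }1\big\},\qquad1\le k\le n,$$

and with $V(X):=\max_kk\,v_k$. The dependence on the norm is suppressed in the notation.

## 3 Limits of stability

The difficult families can be taken to have certain constraints and a linear objective under affine uncertainty. Their uncertainty sets are balls of a suitable norm, in general not the Euclidean one.

**Lemma 3.1.** *Let $X'\subset X$ be non-empty, compact and convex, let $M\in\mathbb R^{k\times n}$ and $z\in\mathbb R^k$. Let $\nu$ be a norm on $\mathbb R^k$ with $|u^\top(Mx-z)|\le\nu(u)$ for all $u$ and all $x\in X'$. Suppose that finitely many vectors $a_p,\beta_p\in\mathbb R^k$ satisfy*

$$\sum_pa_p\beta_p^\top=I,\qquad\sum_p\nu(a_p)\,\|M^\top\beta_p\|_*\le\tau .$$

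*If $G$ is a standard Gaussian vector and $\ell:=\mathbb E\max_{x\in X'}G^\top(Mx-z)>0$, then $\Lambda(X)\ge\ell^2/(4\tau)$.*

*Proof.* Let $\bar U=\mathbb R^k$ with the norm $\nu$, and let

$$\Phi(u)=X',\qquad f(x,u)=-u^\top(Mx-z),\qquad\delta=\ell/2.$$

Then $F^*(B_\delta(u))\le f^*(u)+\delta$. If $s$ satisfies (2.2), the Lipschitz map $y(u):=Ms(u)-z$ therefore has $\mathbb E\,G^\top y(G)\ge\ell-\delta$. Its Jacobian $y'$ satisfies, almost everywhere,

$$\operatorname{tr}y'(u)=\sum_p(M^\top\beta_p)^\top s'(u)\,a_p\le\frac{L\tau}\delta .$$

Gaussian integration by parts gives $\mathbb E\,G^\top y(G)=\mathbb E\operatorname{tr}y'(G)$. Hence $L\tau\ge\delta(\ell-\delta)=\ell^2/4$. □

**Theorem 3.1.** *For every convex body $X$ and every norm, $\Lambda(X)\ge V(X)/500$.*

*Proof.* Choose $k$ with $kv_k=V(X)$ and put $t:=v_k$. Let $M$ attain $v_k$, and let $Z:=MX$ and $Q:=[-t/2,t/2]^k$. For $S\subset\{1,\dots,k\}$ with $|S|=j\ge1$, the coordinate projection $P_SZ$ satisfies

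$$\operatorname{vol}_j(P_SZ)\le v_j^j\le(kt/j)^j\le t^je^{k/e}.$$

Adding a coordinate segment of length $t$ to a convex set increases its volume by $t$ times the volume of its projection along that segment. Applying this repeatedly, with the convention $\operatorname{vol}_0=1$, we get

$$\operatorname{vol}(Z+Q)=\sum_St^{k-|S|}\operatorname{vol}_{|S|}(P_SZ)\le(2e^{1/e}t)^k\le(3t)^k.$$

The function $z\mapsto\operatorname{vol}(Z\cap(z+Q))$ vanishes outside $Z+Q$ and has integral $t^{2k}$. Hence it is at least $(t/3)^k$ at some point $z$.

We apply Lemma 3.1 with

$$X'=\{x\in X\mid Mx\in z+Q\},\qquad\nu(u)=\frac t2\sum_i|u_i|,$$

and with $a_p=\beta_p$ the $p$-th unit vector. We may take $\tau=kt/2$. Urysohn's inequality states that the Euclidean ball has the least mean width among convex bodies of given volume, see [17]. Together with $\mathbb E|G|\ge\sqrt{2k/\pi}$ and $\operatorname{vol}_k(D)^{1/k}\le\sqrt{2\pi e/k}$, it gives

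$$\ell\ge\frac t3\cdot\frac{\mathbb E|G|}{\operatorname{vol}_k(D)^{1/k}}\ge\frac{kt}{3\pi\sqrt e}.$$

Thus $\Lambda(X)\ge kt/(18\pi^2e)\ge kt/500$. □

## 4 The choice of the density

For a convex body $Q$ let

$$\lambda_1(Q):=\inf\Big\{\int|\nabla\psi|^2\ \Big|\ \psi\in C_c^\infty(\operatorname{int}Q),\ \int\psi^2=1\Big\}$$

be its first Dirichlet eigenvalue. Let $N(E,Q)$ be the least number of translates of $Q$ that cover $E$. We first bound $\kappa(X)$ by an eigenvalue, then the eigenvalue by Gaussian measures, and finally these by covering numbers.

### 4.1 Tools

We use the following published results, in which $Q\subset\mathbb R^n$ is a symmetric convex body.

**(T1)** (Anderson [1], Borell [5].) We have $\gamma(z+Q)\le\gamma(Q)$ for all $z$. If $\gamma(Q)\ge e^{-k}$, the Gaussian isoperimetric inequality gives
$$\gamma\big(Q+(\sqrt{2k}+\rho)D\big)\ge1-\tfrac12e^{-\rho^2/2}\qquad\text{for all }\rho\ge0.$$

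**(T2)** (Artstein, Milman and Szarek [2].) For all $t>0$, $N(D,CtQ)\le N(Q^\circ,tD)^C$.

**(T3)** (Rudelson and Vershynin [19], Section 4.) A class of real functions *$s$-shatters* a finite set $\sigma$ if there is $h:\sigma\to\mathbb R$ such that, for each $\sigma'\subset\sigma$, some member of the class is at most $h$ on $\sigma'$ and at least $h+s$ on $\sigma\setminus\sigma'$. Let $k\ge1$ and $t>0$. Suppose that for every $s\ge t$, all $s$-shattered sets have at most $k(t/s)^{1/2}$ elements. Then for every finitely supported probability measure $\mu$, the class is covered by $e^{Ck}$ balls of radius $Ct$ in $L_2(\mu)$.

**(T4)** (Pisier [17], Chapter 7.) There is a centered ellipsoid $\mathcal E$ such that, for all $t\ge1$, each of the numbers
$$N(Q,t\mathcal E),\quad N(\mathcal E,tQ),\quad N(Q^\circ,t\mathcal E^\circ),\quad N(\mathcal E^\circ,tQ^\circ)$$
is at most $\exp(Cn\,t^{-4/3})$.

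**(T5)** (Cordero-Erausquelin, Fradelizi and Maurey [7].) For every symmetric matrix $H$, the function $\theta\mapsto\log\gamma(e^{\theta H}Q)$ is concave.

A compact group $\Gamma$ of orthogonal matrices is *irreducible* if its only invariant subspaces are $\{0\}$ and $\mathbb R^n$. Every symmetric matrix commuting with such a group is a multiple of $I$.

### 4.2 From covering numbers to eigenvalues

**Proposition 4.1.** *Let $\mathcal A:=\operatorname{conv}\{bb^\top\mid\|b\|_*\le1\}$ and $\omega:=\max_{|y|=1}\|y\|=\max_{\|b\|_*\le1}|b|$.*

*(i) There is a positive definite $A\in\mathcal A$ with $\kappa(X)^2\le2\lambda_1(A^{-1/2}W)$.*

*(ii) If $W$ is invariant under an irreducible group $\Gamma$, then $\kappa(X)^2\le\omega^2\lambda_1(W)/n$.*

*Proof.* Let $\mathcal J$ be the set of symmetric matrices $J$ with $J\succeq J(\psi)$ for some $\psi\in\mathcal T$. This set is convex. Indeed, for $\psi_1,\psi_2\in\mathcal T$ and $0\le\theta\le1$, the function $\psi=(\theta\psi_1^2+(1-\theta)\psi_2^2)^{1/2}$ belongs to $\mathcal T$, and

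$$(b^\top\nabla\psi)^2\le\theta(b^\top\nabla\psi_1)^2+(1-\theta)(b^\top\nabla\psi_2)^2$$

almost everywhere. As $\mathcal A$ is compact and convex, the minimax theorem yields

$$\kappa(X)^2=\inf_{J\in\mathcal J}\max_{A\in\mathcal A}\operatorname{tr}(AJ)=\max_{A\in\mathcal A}\inf_{J\in\mathcal J}\operatorname{tr}(AJ).$$

Let $A$ be the mean of a maximizer and a positive definite element of $\mathcal A$. Then $\kappa(X)^2\le2\inf_\psi\int\nabla\psi^\top A\nabla\psi$, and the substitution $\xi=A^{1/2}\zeta$ proves (i).

In case (ii), $\mathcal J$ is invariant under $J\mapsto gJg^\top$ for $g\in\Gamma$. The average of $gJ(\psi)g^\top$ over $\Gamma$ equals $\frac1n\operatorname{tr}J(\psi)\,I$. It lies in the convex hull of the orbit, and hence in $\mathcal J$. Minimizing over $\psi$ proves (ii). □

We call a sequence $(w_j)_{j\in\mathbb Z}$ of positive numbers *regular* if $2^{-1/4}\le w_{j+1}/w_j\le2^{1/4}$ for all $j$. The next lemma is a form of the argument of [13, 15].

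**Lemma 4.1.** *Let $Q$ be a symmetric convex body, let $(w_j)$ be regular and let $C_0\ge1$. Suppose that*

$$N(D,2^{-j}w_jQ)\le\exp(C_02^j)\qquad\text{for all }j\ge0.$$

*Then, with a constant $C_1$ depending only on $C_0$,*

$$\gamma(C_12^{-j/2}w_jQ)\ge\exp(-2^j)\qquad\text{for all }j\in\mathbb Z.$$

*Proof.* In this proof constants may depend on $C_0$. For $k>0$ define $q(k)$ by $\gamma(q(k)Q)=e^{-k}$. The function $q$ decreases to $0$ as $k\to\infty$. Put $k_j:=2C_02^j$ for $j\ge0$.

By (T1), the set $q(k_{j+1})Q+\sqrt{2k_{j+1}}\,D$ has measure at least $\frac12$. By assumption it is covered by at most $\exp(C_02^j)$ translates of

$$\big(q(k_{j+1})+\sqrt{8C_0}\,2^{-j/2}w_j\big)Q.$$

By Anderson's inequality, this last body has measure at least $\frac12\exp(-C_02^j)\ge e^{-k_j}$. Therefore

$$q(k_j)\le q(k_{j+1})+\sqrt{8C_0}\,2^{-j/2}w_j.$$

The numbers $2^{-j/2}w_j$ decrease at least geometrically with ratio $2^{-1/4}$, so summation gives $q(k_j)\le C2^{-j/2}w_j$. Let $j_0$ be the least integer with $2^{j_0}\ge2C_0$. For $j\ge j_0$ we obtain

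$$q(2^j)\le q(k_{j-j_0})\le C2^{-j/2}w_j.$$

Now let $j<j_0$. Every diameter of $D$ is covered by at most $e^{C_0}$ translates of $w_0Q$, so that $D\subset e^{C_0}w_0Q$. Applying (T1) to $q(k_0)Q$ with $\rho=\sqrt{2|j|}$, we find

$$\gamma\big(Cw_0(1+\sqrt{|j|})\,Q\big)\ge1-\tfrac12e^{-|j|}\ge\exp(-e^{-|j|})\ge\exp(-2^j).$$

By regularity, $w_0(1+\sqrt{|j|})\le C2^{-j/2}w_j$ for all $j<j_0$, which completes the proof. □

To pass from Gaussian measures to the eigenvalue, we confine a Brownian path to a multiple of $Q$, one time scale after the other. Estimates of this type are familiar from the small ball problem for the Brownian sheet, cf. [21].

**Lemma 4.2.** *Let $Q$ be a symmetric convex body and let $(w_j)$ be regular. If $\gamma(2^{-j/2}w_jQ)\ge\exp(-2^j)$ for all $j\in\mathbb Z$, then*

$$\lambda_1(Q)^{1/2}\le6\Big(\sum_{j\in\mathbb Z}w_j^{2/3}\Big)^{3/2}.$$

*Proof.* We may assume that the sum is finite. After replacing $(Q,w)$ by $(\alpha Q,w/\alpha)$ for a suitable $\alpha>0$, we may assume that it equals $1$.

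Consecutive terms of the sequence $2^jw_j^{-2/3}$ have ratios in $[2^{5/6},2^{7/6}]$. For $l\in\mathbb Z$ let $j=j(l)$ be the largest index with $2^jw_j^{-2/3}\le2^{-l}$. Then

$$2^{-7/6}w_j^{2/3}<2^{l+j}\le w_j^{2/3}.$$

In particular, each $j$ belongs to at most two values of $l$. The number $\theta_l:=2^{-(l+j)/2}w_j$ is at most $2^{7/12}w_j^{2/3}\le\frac32w_j^{2/3}$. Consequently

$$\sum_l\theta_l\le3,\qquad\sum_l2^{l+j(l)}\le2,\qquad\gamma(2^{l/2}\theta_lQ)\ge\exp(-2^{j(l)}). \tag{4.1}$$

Let $T=2^m$ with $m\in\mathbb N$, and let $\chi$ be the tent function of height one on $[0,1]$. By the Lévy–Ciesielski construction, standard Brownian motion in $\mathbb R^n$ is given on $[0,T]$ by

$$Z_s=\frac s{\sqrt T}\,G+\sum_{l\ge-m}\ \sum_{i=0}^{T2^l-1}2^{-l/2-1}\chi(2^ls-i)\,G_{l,i},$$

where $G$ and the $G_{l,i}$ are independent standard Gaussian vectors.

Consider the event that $\sqrt T\,G\in Q$ and $G_{l,i}\in2^{l/2}\theta_lQ$ for all $l,i$. By (4.1), its probability is at least $\gamma(T^{-1/2}Q)\,e^{-2T}$. For given $s$ and $l$, at most one tent is non-zero. On this event we therefore have

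$$Z_s\in\Big(1+\tfrac12\sum_l\theta_l\Big)Q\subset\operatorname{int}(3Q)\qquad\text{for all }s\le T.$$

On the other hand, Brownian motion killed on leaving $\operatorname{int}(3Q)$ has a bounded density at time $1$, and its semigroup has $L_2$ norm $e^{-\lambda_1(3Q)s/2}$ at time $s$. The probability of survival until time $T$ is thus at most $C_Qe^{-\lambda_1(3Q)T/2}$, with $C_Q$ independent of $T$.

Since $\gamma(T^{-1/2}Q)$ decays only polynomially in $T$, letting $T\to\infty$ gives $\lambda_1(3Q)\le4$. This means $\lambda_1(Q)\le36$. □

### 4.3 Arbitrary decision sets

**Theorem 4.1.** *For every convex body $X\subset\mathbb R^n$ and every norm,*

$$c\,V(X)\ \le\ \Lambda(X)\ \le\ 4\kappa(X)\ \le\ C\Big(\sum_{1\le2^i\le n}(2^iv_{2^i})^{2/3}\Big)^{3/2}\ \le\ C(1+\log n)^{3/2}\,V(X).$$

*In particular, no decision rule has a worst-case guarantee that improves on averaged robust solutions by more than a factor $C(1+\log n)^{3/2}$.*

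*Proof.* In view of Theorem 3.1 and (2.3), only the third inequality needs proof. The sequence

$$w_j:=\max_{1\le2^i\le n}2^{-|i-j|/4}\,2^iv_{2^i},\qquad j\in\mathbb Z,$$

is regular, and

$$\sum_jw_j^{2/3}\le C\sum_i(2^iv_{2^i})^{2/3}. \tag{4.2}$$

Put $t_j:=2^{1-j}w_j$, so that $2^{3/4}\le t_{j-1}/t_j\le4$.

Regard each $x\in X$ as the function $b\mapsto b^\top x$ on the dual unit ball. Suppose that this class $s$-shatters $\{b_1,\dots,b_k\}$ with level function $h$, and let $M$ have these rows. Then $MX$ contains the cube $h+[0,s]^k$, because $MX$ is compact and convex and its support function dominates that of the cube. Hence $k\le n$ and $v_k\ge s$.

We have $t_i>v_{2^i}$ for $1\le2^i\le n$, and $t_i>v_1$ for $i<0$. Since subsets of shattered sets are shattered, it follows for every $i\in\mathbb Z$ and $s\ge t_i$ that $s$-shattered sets have fewer than $2^i$ elements.

Now let $j\ge0$ and $s\ge t_j$, and choose $i\le j$ with $t_i\le s<t_{i-1}$. Then $s/t_j\le4^{j-i+1}$, that is,

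$$2^i\le2^{j+1}(t_j/s)^{1/2}.$$

Thus (T3) applies with $t=t_j$ and $k=2^{j+1}$.

Let $A$ be the matrix from Proposition 4.1(i). We can write $A=\int bb^\top d\mu(b)$ with a finitely supported probability measure $\mu$ on the dual unit ball. The $L_2(\mu)$ norm of $b\mapsto b^\top x$ is then $|A^{1/2}x|$. Hence

$$N(A^{1/2}X,Ct_jD)\le\exp(C2^j)\qquad\text{for all }j\ge0.$$

The body $Q:=A^{-1/2}W$ has the polar $Q^\circ=A^{1/2}(X-X)$. Taking differences of the centers gives the same estimate for $Q^\circ$, with doubled constants. By (T2),

$$N(D,Ct_jQ)\le\exp(C2^j)\qquad\text{for all }j\ge0.$$

Lemmas 4.1 and 4.2, applied to constant multiples of $(w_j)$, yield $\lambda_1(Q)^{1/2}\le C(\sum_jw_j^{2/3})^{3/2}$. The claim follows from Proposition 4.1(i) and (4.2). □

**Remark 4.1.** No logarithm is lost if the sum in Theorem 4.1 is geometric. If $v_k$ is of order $k^{-a}$, then $\Lambda(X)$ is of order $n^{1-a}$ for $a<1$ and of order one for $a>1$, with constants depending on $a$.

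Since $v_k\le\operatorname{diam}(X)$, we always have $\kappa(X)\le Cn\operatorname{diam}(X)$. For the Euclidean norm, Hadamard's inequality gives $v_k\le C\operatorname{diam}(X)/\sqrt k$, and so $\kappa(X)\le C\sqrt n\operatorname{diam}(X)$.

### 4.4 Decision sets with symmetries

The symmetry required in the next theorem concerns only the ambient set and the norm. The objective and the constraints remain arbitrary.

**Theorem 4.2.** *Let $X\subset\mathbb R^n$ be a convex body. Suppose that $X-X$ and the norm are invariant under an irreducible group $\Gamma$, and let $\omega=\max_{|y|=1}\|y\|$. Then*

$$\Lambda(X)\ \asymp\ \kappa(X)\ \asymp\ \omega\,n\operatorname{vol}(X)^{1/n}.$$

*Proof.* For the lower bound, choose $b$ with $\|b\|_*=1$ and $|b|=\omega$. Let $M$ be the random $n\times n$ matrix whose rows are independent copies of $(gb)^\top$, with $g$ uniform in $\Gamma$. The rows have dual norm one and second moment matrix $(\omega^2/n)I$. Expanding the determinant gives

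$$\mathbb E(\det M)^2=n!\,(\omega^2/n)^n\ge(\omega^2/e)^n.$$

Hence $v_n\ge\omega\operatorname{vol}(X)^{1/n}/\sqrt e$, and Theorem 3.1 gives $\Lambda(X)\ge c\,\omega n\operatorname{vol}(X)^{1/n}$.

For the upper bound, apply (T4) to $X-X$. Write the ellipsoid as $\mathcal E=R\,e^HD$, with $R>0$ and $H$ symmetric of trace zero. The Rogers–Shephard inequality $\operatorname{vol}(X-X)\le4^n\operatorname{vol}(X)$, see [18], and the bound $N(\mathcal E,X-X)\le e^{Cn}$ give $\operatorname{vol}(\mathcal E)\le C^n\operatorname{vol}(X)$. As $\operatorname{vol}(D)^{1/n}\ge2/\sqrt n$, this means

$$R\le C\sqrt n\operatorname{vol}(X)^{1/n}. \tag{4.3}$$

For $Q:=e^HW$, the last estimate in (T4) reads

$$N(D,tRQ)\le\exp(Cn\,t^{-4/3})\qquad\text{for }t\ge1.$$

Consider the regular sequence $w_j:=Rn\,2^{-|j-\log_2n|/4}$, for which $(\sum_jw_j^{2/3})^{3/2}\le CRn$. If $2^j\le n$, the choice $t=(n/2^j)^{3/4}$ gives $N(D,2^{-j}w_jQ)\le\exp(C2^j)$. If $2^j>n$, then $2^{-j}w_j=\varepsilon R$ with $\varepsilon=(n/2^j)^{5/4}$, and the usual volume bound gives

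$$N(D,\varepsilon RQ)\le N(D,RQ)\,N(Q,\varepsilon Q)\le e^{Cn}(3/\varepsilon)^n\le\exp(C2^j).$$

Lemma 4.1 therefore shows that

$$\gamma(C2^{-j/2}w_j\,e^HW)\ge\exp(-2^j)\qquad\text{for all }j\in\mathbb Z. \tag{4.4}$$

The matrix $e^H$ can be removed by an argument of Bobkov [4]. For fixed $t>0$, the function $\theta\mapsto\log\gamma(e^{\theta H}tW)$ is concave by (T5). Its derivative at $0$ is

$$\operatorname{tr}H-\operatorname{tr}\big(H\,\mathbb E[GG^\top\mid G\in tW]\big),$$

where $G$ is standard Gaussian. The conditional second moment matrix commutes with $\Gamma$, so it is a multiple of $I$, and the derivative vanishes. Thus $\gamma(tW)\ge\gamma(te^HW)$, and (4.4) also holds with $W$ in place of $e^HW$.

Lemma 4.2 now gives $\lambda_1(W)^{1/2}\le CRn$. By Proposition 4.1(ii) and (4.3),

$$\kappa(X)\le C\omega R\sqrt n\le C\omega n\operatorname{vol}(X)^{1/n}.$$

Together with (2.3) this proves the theorem. □

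**Remark 4.2.** The derivation of (4.4) does not use $\Gamma$, and (T4) also gives $\operatorname{vol}(W)^{1/n}\le C/(R\sqrt n)$. By Lemma 4.2, every symmetric convex body $W$ therefore has a volume-preserving linear image with

$$\lambda_1(e^HW)\le Cn\operatorname{vol}(W)^{-2/n}.$$

This reverse Faber–Krahn inequality was conjectured by Naor [16], who proved it up to logarithmic factors. We record it as a by-product, without a claim of priority.

**Example 4.1.** Signed permutations act irreducibly on $\mathbb R^n$, and permutations act irreducibly on the hyperplane $\sum_ix_i=0$. The standard volume formulas give the following orders, with absolute constants, for $1\le p,q\le\infty$.

| Decision set $X$ | Norm on decisions | Order of $\Lambda(X)$ |
|---|---|---|
| simplex of dimension $n$ | Euclidean | $1$ |
| simplex of dimension $n$ | $\ell_1$ (portfolio turnover) | $\sqrt n$ |
| Euclidean unit ball | Euclidean | $\sqrt n$ |
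| $[0,1]^n$ | $\ell_\infty$ | $n$ |
| unit ball of $\ell_p^n$ | $\ell_q$ | $n^{1-1/p+\max\{0,\,1/q-1/2\}}$ |

### 4.5 Sharpness of the general bounds

The following example shows that the volume numbers cannot determine $\Lambda(X)$ more precisely than up to the factor in Theorem 4.1.

**Example 4.2.** First let $X$ be the unit ball of $\ell_1^n$, with the Euclidean norm on decisions. Coordinate projections give $v_k\ge2/k$. By Corollary 2.1 and Theorem 3.1,

$$v_k\asymp1/k\quad(1\le k\le n),\qquad\Lambda(X)\asymp1.$$

Next let $n=2^m-1$, and index the coordinates by the dyadic intervals $I\subset[0,1)$ of length $|I|=2^{-l}$, $0\le l<m$. Let $h_I$ be $1$ on the left half of $I$, $-1$ on the right half and $0$ elsewhere. Put

$$X:=\{x\mid|x_I|\le|I|\text{ for all }I\},\qquad\|x\|:=\max_{p\in[0,1)}\Big|\sum_Ix_Ih_I(p)\Big|.$$

We claim that

$$v_k\asymp1/k\quad(1\le k\le n),\qquad\Lambda(X)\asymp m^{3/2}.$$

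*The volume numbers.* Let $2^j\le k<2^{j+1}$. For $l<j$, round each coordinate of level $l$ to one of $4^{j-l}$ values, with error at most $2^{l-2j}$. Replace all other coordinates by $0$. The error in norm is at most $3\cdot2^{-j}\le6/k$. There are at most $16^k$ outcomes, since $\sum_{l<j}2^l\cdot2(j-l)\le4k$. Every admissible image $MX$ is thus covered by $16^k$ cubes of side $12/k$, and so $v_k\le192/k$.

Conversely, choose $k$ intervals of level at most $j$. Their functions $h_I$ are linearly independent. Hence there are $k$ point evaluations whose matrix on these coordinates has a non-zero integer determinant. Point evaluations have dual norm at most one, so $v_k\ge2\cdot2^{-j}\ge2/k$.

*The stability constant.* Theorem 4.1 gives $\Lambda(X)\le Cm^{3/2}$. For the converse we use Lemma 3.1 with $M$ the identity, $z=0$,

$$X':=\Big\{x\in X\ \Big|\ \Big|\sum_I\frac{x_I}{|I|}h_I(p)\Big|\le3\sqrt m\ \text{ for all }p\Big\},\qquad\nu(u):=\max_{x\in X'}|u^\top x|.$$

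Let $p$ run through the midpoints of the dyadic intervals of length $2^{-m}$, and put

$$\beta_p:=(h_I(p))_I,\qquad a_p:=2^{-m}\big(h_I(p)/|I|\big)_I.$$

By orthogonality of the $h_I$, the matrix $\sum_pa_p\beta_p^\top$ is the identity. Moreover $\|\beta_p\|_*\le1$ and $\nu(a_p)\le2^{-m}\cdot3\sqrt m$, so we may take $\tau=3\sqrt m$.

It remains to estimate $\ell$. Given the Gaussian vector $G$, let

$$S_l(p):=\sum_{|I|>2^{-l}}\operatorname{sign}(G_I)\,h_I(p),\qquad0\le l\le m.$$

For $p$ uniform in $[0,1)$ this is a simple random walk, and $S_l$ is constant on dyadic intervals of length $2^{-l}$. Call an interval $I$ of level $l$ *active* if $|S_i|<2\sqrt m$ on $I$ for all $i\le l$. Put $x_I=|I|\operatorname{sign}(G_I)$ for active $I$, and $x_I=0$ otherwise.

Then $\sum_Ix_Ih_I/|I|$ is the stopped walk. It is bounded in absolute value by $2\sqrt m+1$, so $x\in X'$. By Kolmogorov's inequality, the active intervals of each level have total length at least $3/4$. Whether $I$ is active does not depend on $G_I$. Therefore

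$$\ell\ge\mathbb E\,G^\top x\ge\tfrac34\sqrt{2/\pi}\;m\ge m/2,$$

and Lemma 3.1 gives $\Lambda(X)\ge m^{3/2}/48$.

## 5 Summary

For convex problems over a compact convex set with feasible robust counterparts, the costs of robustification can always be converted into Lipschitz stability by averaging. The best Lipschitz constant that can be guaranteed in this generality is governed by volumes. It is determined by the volume numbers up to a factor of order $\log^{3/2}n$, and no estimate in terms of these numbers can do better for all sets. Under an irreducible symmetry it is given by a closed formula up to absolute constants, and averaged robust solutions attain it.

These optimality statements concern the worst case over problem families and data metrics, and a particular family may admit a more stable rule. The averaged solution is an exact expectation, and we have not studied the effort needed to evaluate it. Finally, we do not know whether $\Lambda(X)\asymp\kappa(X)$ holds for every convex body and every norm. It does hold under the symmetry assumption and at both extremes of Example 4.2.
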